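# How Well Can Tree Logit Models Be Estimated in Polynomial Time?

Claude

*Autonomous unpublished manuscript*

We study how close a polynomial-time algorithm can come, in the worst case, to the maximum likelihood of a tree logit model with a known tree and one mean utility per product. Error is measured in average negative log-likelihood, the tree has height at most $H$, and offer sets contain at most $k$ products. Predicting uniformly at random has error at most $\log k$. Assuming $\mathsf P\ne\mathsf{NP}$, we prove that the approximation threshold is exactly $(1-1/H)\log 2$ for pairwise comparisons and exactly $\frac12\log\lfloor (k+1)^2/4\rfloor$ for two-level trees. For three or more levels, it is $\log k-o(1)$ as $k\to\infty$. The upper bounds come from an estimator that only fits multinomial logit models. The lower bounds hold even when bounded parameters fit the data almost perfectly. For pairwise comparisons, we also show that the optimal approximation ratio for the likelihood gain over uniform prediction is exactly $H$.

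*Key words*: tree logit, maximum likelihood, approximation algorithms, hardness of approximation

## 1. Introduction

The tree logit, or nested logit, model (McFadden 1981) describes a customer who reaches a product by descending a taxonomy. A shopper might select a type of coffee, then a brand, and then a package. Each product has a mean utility, and each internal node has a dissimilarity parameter that governs substitution among the products below it. When all dissimilarity parameters equal one, the model is the multinomial logit (MNL), whose likelihood problem is convex. When they must be estimated, convexity is lost.

Jagabathula, Rusmevichientong, Venkataraman, and Zhao (2024), henceforth JRVZ, developed an alternating majorization-minimization method, A-MM, that handles trees with tens of thousands of nodes. For the MNL model, they bound its distance from the optimal likelihood. For taller trees, their guarantee concerns stationary points. Their experiments nevertheless show good fits, and the objective has considerable structure. One may therefore hope that A-MM, or a successor, comes with a guarantee on the likelihood itself.

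This paper determines how strong such a guarantee can be. For the ordinary two-level model, the answer is simple to describe. Fit one MNL model to all the data. Separately, fit an MNL model inside each nest and let the customer choose among the offered nests uniformly. Keep the better of the two fits. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time method has a smaller worst-case additive error, for any bound on the size of the offer sets.

### 1.1 Contributions

**Approximation thresholds.** Let $\tau(H,k)$ be the infimum of the additive errors that can be guaranteed in polynomial time. Under $\mathsf P\ne\mathsf{NP}$, Theorem 2.1 gives the last three rows of the following table.

| Setting | $\tau(H,k)$ |
|---|---|
| $H=1$ (MNL, by convexity) | $0$ |
| $H=2$, any $k$ | $\frac12\log\lfloor (k+1)^2/4\rfloor$ |
| $k=2$, any $H$ | $(1-1/H)\log 2$ |
| $H\ge3$, $k\to\infty$ | $\log k-o(1)$ |

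With large offer sets, computation can thus improve on the guarantee of uniform prediction by about $\log 2$ for two levels, and by a vanishing amount for three.

**An estimator that attains them.** We cut the tree and fit a separate MNL model to each subtree below the cut. Trying $H$ cuts suffices (Theorem 3.2). In contrast, A-MM can have error arbitrarily close to $\log k$ on two-level trees, from either initialization used by JRVZ (Example 3.4).

**Lower bounds under favorable assumptions.** The hard instances meet both identification conditions of JRVZ. The lower bounds hold even when an almost perfect fit exists whose parameters obey bounds independent of the instance size (Theorem 4.1).

**The cost of small dissimilarity parameters.** JRVZ report that estimation becomes harder as the lower bound $\lambda_{\mathsf{lower}}$ on these parameters decreases. For pairwise data, put $\Lambda=\log(1/\lambda_{\mathsf{lower}})$. The best ratio with which an efficient estimator can match the likelihood gain of models obeying this bound is at most $1+\Lambda$. Unless $\mathsf P=\mathsf{NP}$, it is $\Omega(\Lambda/\log\Lambda)$ (Theorem 2.2). Here the estimator's own output need not obey the bound.

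All of these are worst-case statements. They do not assume that the data were sampled from a tree logit model.

### 1.2 Literature Review

Early applications used sequential estimation, which fits MNL models from the bottom of the tree upward. Daly (1987) and Brownstone and Small (1989) documented its shortcomings relative to full maximum likelihood. The within-subtree fits in our estimator are borrowed from the first stage of that method. Daganzo and Kusnic (1993) showed that the log-likelihood is concave in the utilities for fixed dissimilarities, and Pham, Mai, and Hoang (2025) solve this subproblem by exponential-cone programming.

The closest work on global guarantees is Pham and Mai (2026). For two-level models on a compact parameter domain, they obtain any prescribed additive accuracy with a running-time bound that is exponential in the number of nests. We let the number of nests grow, as it does in JRVZ. Product-specific utilities are a special case of their linear utilities, so Theorem 4.1 shows that the dependence on the number of nests cannot in general be made polynomial unless $\mathsf P=\mathsf{NP}$. Aboutaleb, Ben-Akiva, and Jaillet (2020) and Yu, Ma, and Zhao (2026) study the different problem of finding the tree. We are not aware of earlier approximation thresholds for the likelihood problem.

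Our lower bounds start from Label Cover (Arora et al. 1998, Raz 1998, Feige 1998). Lemma 4.2 uses the standard argument of decoding from short lists of labels, as in the minimization versions of that problem (Kortsarz 2001). Gaps between an almost perfect fit and a trivial one are known for linear equations (Håstad 2001) and for halfspaces under classification error (Feldman et al. 2009, Guruswami and Raghavendra 2009). Our loss is convex in the utilities, so the reduction must create its discrete decisions through the dissimilarity parameters.

### 1.3 Organization and Notation

Section 2 states the problem and the main results. Section 3 analyzes the estimator, Section 4 constructs the hard instances, and Section 5 lists open questions. Longer proofs are in the appendices. Logarithms are natural, and $[m]=\{1,\dots,m\}$. Numbered references to JRVZ follow their manuscript of May 7, 2022.

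## 2. Overview and Problem Formulation

### 2.1 The Tree Logit Model

Let $\mathsf T$ be a rooted tree whose $n$ leaves are the products. Write $\mathsf T_j$ for the subtree at node $j$ and $\mathsf{pa}(j)$ for the parent of $j$. The root has depth zero. Each leaf $\ell$ has a utility $\mu_\ell\in\mathbb R$. Each non-leaf node has a dissimilarity parameter, with $\lambda_{\mathsf{root}}=1$ and $0<\lambda_j\le\lambda_{\mathsf{pa}(j)}$.

Given an offer set $S$, discard the subtrees that do not meet $S$, and set

$$W_\ell=\mu_\ell\quad(\ell\in S),\qquad W_j=\lambda_j\log\sum_{i\in\mathsf{Children}(j)}e^{W_i/\lambda_j}.$$

The customer moves from $j$ to its child $i$ with probability $e^{(W_i-W_j)/\lambda_j}$. The negative log-probability of moving from $j$ to a product $c\in S\cap\mathsf T_j$ is therefore

$$\mathsf{loss}_j(S,c)=\sum_{i\in\mathsf{path}(j,c]}\frac{W_{\mathsf{pa}(i)}-W_i}{\lambda_{\mathsf{pa}(i)}},$$

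where the path includes $c$ and excludes $j$. Write $\mathsf{loss}=\mathsf{loss}_{\mathsf{root}}$. Both $W$ and $\lambda$ are nonincreasing down the tree. Telescoping, as in Lemma D.2 of JRVZ, gives for every non-leaf ancestor $j$ of $c$

$$0\le\frac{W_j-\mu_c}{\lambda_j}\le\mathsf{loss}_j(S,c)\le\mathsf{loss}(S,c).\tag{1}$$

If $S=\{c,\ell\}$ and $j$ is the lowest common ancestor of $c$ and $\ell$, then

$$\mathsf{loss}(S,c)=\log\big(1+e^{(\mu_\ell-\mu_c)/\lambda_j}\big).\tag{2}$$

A common shift of the utilities changes no probability, so we omit the normalization $\mu_1=0$.

### 2.2 The Estimation Problem and Main Results

An *$(H,k)$-instance* consists of a tree of height at most $H$ and an explicit list of transactions $(S^q,c^q)$, $q\in[Q]$, with $c^q\in S^q$ and $2\le|S^q|\le k$. Define

$$\mathsf{NegLog}(\boldsymbol\mu,\boldsymbol\lambda)=\frac1Q\sum_{q=1}^Q\mathsf{loss}(S^q,c^q),\qquad \mathsf{OPT}=\inf_{\boldsymbol\mu,\boldsymbol\lambda}\mathsf{NegLog}(\boldsymbol\mu,\boldsymbol\lambda).$$

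Let $\tau(H,k)$ be the infimum of those $\tau$ for which some deterministic polynomial-time algorithm returns feasible rational parameters with $\mathsf{NegLog}\le\mathsf{OPT}+\tau$ on every $(H,k)$-instance.

**Theorem 2.1 (Additive Thresholds)** *Suppose $\mathsf P\ne\mathsf{NP}$, and let $H,k\ge2$.*

*(a) We have $(1-1/H)\log k\le\tau(H,k)\le\log k$, and $\tau(H,2)=(1-1/H)\log2$.*

*(b) We have $\tau(2,k)=\frac12\log\lfloor(k+1)^2/4\rfloor$.*

*(c) As $k\to\infty$, uniformly over $H\ge3$, we have $\tau(H,k)\ge\log k-O\big((\log\log k)^2/\log k\big)$.*

For pairwise data ($k=2$), define $\mathsf{Gain}=\log2-\mathsf{NegLog}$. Dividing it by $\log 2$ gives the likelihood ratio index $\rho^2$ relative to equal shares. Let $\mathsf{Gain}^*$ be the supremum of $\mathsf{Gain}$ over a benchmark set of parameters. A ratio $C$ is *achievable* if, for every $\epsilon>0$, some polynomial-time algorithm always returns tree logit parameters with $\mathsf{Gain}\ge\mathsf{Gain}^*/C-\epsilon$. The output need not lie in the benchmark set.

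**Theorem 2.2 (Ratios for Pairwise Data)** *Suppose $\mathsf P\ne\mathsf{NP}$, and let $k=2$.*

*(a) For trees of height at most $H\ge2$, with all feasible parameters as the benchmark, the smallest achievable ratio is $H$.*

*(b) For arbitrary trees, with the parameters satisfying $\min_j\lambda_j\ge e^{-\Lambda}$ as the benchmark, the ratio $1+\Lambda$ is achievable. Every achievable ratio is $\Omega(\Lambda/\log\Lambda)$ as $\Lambda\to\infty$.*

Both theorems are derived in Section 4.3.

## 3. Estimation by Cutting the Tree

A *cut* $\mathcal C$ is a set containing exactly one node from each root-to-leaf path. Consider a customer who picks uniformly among the $m_{\mathcal C}(S)$ nodes of $\mathcal C$ whose subtrees meet $S$, and then follows an MNL model within the selected subtree. For each node $j$, define

$$G_j(\boldsymbol\nu)=\frac1Q\sum_{q:\,c^q\in\mathsf T_j}\log\sum_{\ell\in S^q\cap\mathsf T_j}e^{\nu_\ell-\nu_{c^q}},\qquad G_j^*=\inf_{\boldsymbol\nu}G_j(\boldsymbol\nu).$$

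The best such model has negative log-likelihood

$$\mathsf{Cost}(\mathcal C)=\sum_{j\in\mathcal C}G_j^*+\frac1Q\sum_q\log m_{\mathcal C}(S^q).$$

These models are limits of tree logit models, and fitting them is a convex problem. Appendix A proves the following.

**Lemma 3.1 (Fitting a Cut)** *In time polynomial in the instance size and $1/\epsilon$, one can compute every $G_j^*$ to within $\epsilon$ and, for any given cut, feasible rational parameters with $\mathsf{NegLog}\le\mathsf{Cost}(\mathcal C)+\epsilon$.*

### 3.1 Arbitrary offer sets

Let $\mathcal C_h$ consist of the nodes at depth $h$ and the leaves of smaller depth. The estimator fits $\mathcal C_0,\dots,\mathcal C_{H-1}$ and keeps the best result.

**Theorem 3.2 (Guarantee for the Best Level)** *Every $(H,k)$-instance satisfies*

$$\min_{0\le h<H}\mathsf{Cost}(\mathcal C_h)\le\mathsf{OPT}+\min\left\{\log k,\ \Big(1-\frac1H\Big)\log\Big\lfloor\frac{(k+1)^2}4\Big\rfloor\right\}.$$

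*Proof:* The first bound holds because $G_{\mathsf{root}}(\mathbf 0)\le\log k$ and $\mathsf{OPT}\ge0$. For the second, fix feasible $(\boldsymbol\mu,\boldsymbol\lambda)$. Put $m_h(S)=m_{\mathcal C_h}(S)$ and $b_h(S)=\max_{j\in\mathcal C_h}|S\cap\mathsf T_j|$.

Let $j$ be a non-leaf node at depth $h$. Each child $i$ of $j$ has at most $b_{h+1}(S)$ offered products below it, and their utilities are at most $W_i$. Hence, for $c\in S\cap\mathsf T_j$,

$$\log\sum_{\ell\in S\cap\mathsf T_j}e^{(\mu_\ell-\mu_c)/\lambda_j}\le\log b_{h+1}(S)+\frac{W_j-\mu_c}{\lambda_j}\le\log b_{h+1}(S)+\mathsf{loss}(S,c),$$

by (1). Evaluate $G_j$ at $\boldsymbol\mu/\lambda_j$, and note that $G_j=0$ for leaves. This gives

$$\mathsf{Cost}(\mathcal C_h)\le\mathsf{NegLog}(\boldsymbol\mu,\boldsymbol\lambda)+\frac1Q\sum_q\log\big(m_h(S^q)\,b_{h+1}(S^q)\big).$$

For each offer set, $m_0=b_H=1$ and $m_h+b_h\le k+1$. Therefore

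$$\prod_{h=0}^{H-1}m_hb_{h+1}=\prod_{h=1}^{H-1}m_hb_h\le\Big\lfloor\frac{(k+1)^2}4\Big\rfloor^{H-1}.$$

Average over $h$ and take the infimum over $(\boldsymbol\mu,\boldsymbol\lambda)$. ■

### 3.2 Pairwise comparisons

For pairwise data, we can optimize over all cuts. Set $\omega_{\mathsf{root}}=1$, set $\omega_j=1-\lambda_j/\lambda_{\mathsf{pa}(j)}$ at other non-leaf nodes, and set $\omega_j=0$ at leaves. Let $\kappa(\boldsymbol\lambda)$ be the largest sum of the $\omega_j$ along a root-to-leaf path. In the variables $\delta_j=\log(\lambda_{\mathsf{pa}(j)}/\lambda_j)$ of JRVZ, we have $\omega_j=1-e^{-\delta_j}\le\min\{1,\delta_j\}$. Thus

$$\kappa(\boldsymbol\lambda)\le\min\big\{H,\ 1+\log(1/\min\nolimits_j\lambda_j)\big\}.\tag{3}$$

**Theorem 3.3 (Guarantee for the Best Cut)** *For pairwise data, one can compute, in time polynomial in the instance size and $1/\epsilon$, parameters whose gain is at least $\mathsf{Gain}(\boldsymbol\mu,\boldsymbol\lambda)/\kappa(\boldsymbol\lambda)-\epsilon$ for every feasible $(\boldsymbol\mu,\boldsymbol\lambda)$.*

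*Proof:* The function $\phi(x)=\log2-\log(1+e^{-x})$ is concave and vanishes at zero. Write $S^q=\{c^q,\ell^q\}$, and define

$$V_j=\sup_{\boldsymbol\nu}\frac1Q\sum_{q:\,S^q\subseteq\mathsf T_j}\phi(\nu_{c^q}-\nu_{\ell^q})=\frac{|\{q:S^q\subseteq\mathsf T_j\}|}{Q}\log 2-G_j^*\ \ge0.$$

Then $\log2-\mathsf{Cost}(\mathcal C)=\sum_{j\in\mathcal C}V_j$. The maximum of this quantity over cuts is $\bar V_{\mathsf{root}}$, where $\bar V_j=0$ at leaves and

$$\bar V_j=\max\Big\{V_j,\sum_{i\in\mathsf{Children}(j)}\bar V_i\Big\}.$$

This recursion and Lemma 3.1, applied with accuracy $\epsilon/(3n)$, yield parameters with gain at least $\bar V_{\mathsf{root}}-\epsilon$.

Now fix $(\boldsymbol\mu,\boldsymbol\lambda)$ and a transaction $q$. Let $\mathsf{root}=j_0,\dots,j_r$ be the path to the lowest common ancestor of $S^q$, and let $v_i=\phi((\mu_{c^q}-\mu_{\ell^q})/\lambda_{j_i})$. Concavity gives $v_{i-1}\ge(1-\omega_{j_i})v_i$, that is, $v_i-v_{i-1}\le\omega_{j_i}v_i$. By (2), the gain on this transaction is $v_r$, and $v_r\le\sum_{i=0}^r\omega_{j_i}v_i$. Averaging over transactions gives

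$$\mathsf{Gain}(\boldsymbol\mu,\boldsymbol\lambda)\le\sum_j\omega_jV_j.$$

Finally, we claim that $\sum_{i\in\mathsf T_j}\omega_iV_i\le\kappa\bar V_j$ whenever all downward path sums from $j$ are at most $\kappa$. This is clear at leaves. At other nodes, induction bounds the sum by $\omega_jV_j+(\kappa-\omega_j)\sum_{i\in\mathsf{Children}(j)}\bar V_i\le\kappa\bar V_j$. Apply the claim at the root. ■

Any descent method can be started from these estimates without losing the guarantees. Stationarity alone provides no such protection.

**Example 3.4 (A-MM Can Have Error Close to $\log k$)** Let $m\ge k$. The root has two children: product $0$, and a nest containing products $1,\dots,m+k-1$. For each $i\in[m]$, include $k$ copies of the transaction $(\{i,\dots,i+k-1\},i)$.

Let $e_\ell$ be the sales of product $\ell\ge1$ minus its expected sales under uniform choice. These integers sum to zero. They are positive for $\ell<k$, negative for $\ell>m$, and zero otherwise. Add $2|e_\ell|$ transactions on $\{0,\ell\}$, won by $0$ if $e_\ell>0$ and by $\ell$ if $e_\ell<0$. There are $2k(k-1)$ of these, and they make the comparison graph strongly connected.

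At $(\boldsymbol\mu,\boldsymbol\lambda)=(\mathbf0,\mathbf1)$, predicted and actual sales now agree, so the gradient in $\boldsymbol\mu$ vanishes. Also, $\mathsf{NegLog}(\mathbf0,\cdot)$ is constant. A-MM therefore never leaves this point, which is both its default start and its MNL warm start. Its value tends to $\log k$ as $m\to\infty$.

On the other hand, take $\mu_\ell=-\ell\sqrt\lambda$ and let the nest parameter $\lambda$ tend to zero. The losses inside the nest tend to zero, and the other losses tend to $\log2$. Hence $\mathsf{OPT}\to0$ as $m\to\infty$.

## 4. Matching Lower Bounds

**Theorem 4.1 (Hardness Despite an Almost Perfect Fit)** *Fix $H,k\ge2$ and $\xi\in(0,1/2]$. Let $\beta$ be any of the following:*

*(a) $\beta=(1-1/H)\log k$;*

*(b) $\beta=\frac12\log\lfloor(k+1)^2/4\rfloor$, if $H=2$;*

*(c) $\beta=\log b-(\log(b/a))^2/\log b$, if $H=3$ and $2\le a\le b$ are integers with $2a+b=k+2$.*

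*There is a constant $\theta\ge(\xi/(Hk))^{c_0}$, where $c_0$ is absolute, for which it is NP-hard to distinguish the following kinds of $(H,k)$-instances.*

- *Yes: $\mathsf{NegLog}\le\xi$ at some parameters with $\|\boldsymbol\mu\|_\infty\le1/\theta$ and $\lambda_j\ge\theta\lambda_{\mathsf{pa}(j)}$ at every non-leaf node other than the root.*
- *No: $\mathsf{OPT}\ge\beta-\xi$.*

*In these instances, every pair of products is offered, and each member of the pair is chosen from it at least once.*

The last property implies the identification conditions in Theorems 3.2 and 3.3 of JRVZ. The Yes parameters also satisfy $\delta_j\le\log(1/\theta)$, a bound of the kind assumed in their convergence analysis.

### 4.1 A selection problem

A *test system* consists of a finite set $U$, a label set $[R]$, and a list $\mathcal A$ of *tests* $A\subseteq U\times[R]$. A partial labeling $\sigma:U'\to[R]$, where $U'\subseteq U$, *hits* $A$ if $(u,\sigma(u))\in A$ for some $u\in U'$.

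**Lemma 4.2 (Avoiding Tests Is Hard)** *Let $1/\epsilon\ge2$ be an integer. There are integers $R,w\le\epsilon^{-O(1)}$ for which it is NP-hard to distinguish the following kinds of test systems, with all tests of size at most $w$.*

- *Yes: some labeling of all of $U$ hits at most an $\epsilon$ fraction of the tests.*
- *No: every labeling of at least $\epsilon|U|$ elements hits at least a $1-\epsilon$ fraction of the tests.*

The proof is in Appendix B.

### 4.2 The construction

We first describe the idea. The children of a node form long chains in which each member is preferred to the next few. To predict these choices better than chance, the node must separate the two ends of a chain by many multiples of its dissimilarity parameter. A *ruler* with $R$ steps joins the two ends, so some step must be long. That step selects a label.

Each descendant of the node carries a test. If the selected label hits the test, the descendant must accommodate the long step, which keeps its dissimilarity parameter large. To predict its own choices, however, the descendant needs that parameter to be small. In a No instance, at most one level on a typical path can therefore be useful. Long chains allow all of this to be enforced by a negligible fraction of the transactions.

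**Constants.** Take a test system from Lemma 4.2, with $\epsilon$ to be chosen of order $\xi/(Hk)$. Define, in order,

$$M=1+\frac1\epsilon,\quad J=4kH+2wH^2,\quad\eta=\frac{\epsilon}{J(kM+3)},$$

$$K=\frac{2k}{\eta\epsilon},\quad L=\frac{2RK^2}{\epsilon^2},\quad\theta=\frac1{2M(L+k)}.$$

The numbers $M,J,1/\eta,K,L,1/\theta$ are integers bounded by a fixed polynomial in $H$, $k$, and $1/\epsilon$.

**The tree.** The *core nodes* are the words of length at most $H$ over the alphabet $U\times\mathcal A\times[L+k]$. The root is the empty word, and a word's core children are its one-letter extensions. Words of length $H$ are products. Positions in a word are numbered from zero. We attach three further kinds of products.

1. Each non-leaf core node $x$ has children $z(x,u,r)$, for $u\in U$ and $0\le r\le R$. These form its rulers.
2. Each non-leaf core node $y\ne\mathsf{root}$ has a sibling $o(y)$.
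3. Each non-leaf core node $y$ has children $y^-(g,u,r)$ and $y^+(g,u,r)$, for every position $g$ of $y$ and every $(u,r)$ in the test at that position.

**Main transactions.** Let $\Omega=(U\times\mathcal A\times[L])^H$. For $c\in\Omega$, write its letters as $(u_h,A_h,p_h)$, $0\le h<H$. Let $x_h$ be its prefix of length $h$. Let $c[h,p]$ be the product obtained by replacing $p_h$ with $p$. For nonnegative integers $\boldsymbol d=(d_0,\dots,d_{H-1})$ summing to $k-1$, put

$$S(c,\boldsymbol d)=\{c\}\cup\{c[h,p_h+i]:0\le h<H,\ i\in[d_h]\}.$$

The transaction $(S(c,\boldsymbol d),c)$ receives weight equal to its probability when $c$ is uniform on $\Omega$ and $\boldsymbol d$ is drawn independently as follows.

- In case (a), a uniformly chosen coordinate of $\boldsymbol d$ equals $k-1$.
- In case (b), $\boldsymbol d$ is $(a-1,b-1)$ or $(b-1,a-1)$ with equal probability, where $a=\lfloor(k+1)/2\rfloor$ and $b=\lceil(k+1)/2\rceil$.
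- In case (c), $\boldsymbol d=(a-1,b-1,a-1)$.

**Ties.** A *tie* on two products consists of two transactions that offer just these products, one won by each. Each $c\in\Omega$ has the following list of ties. The column "Node" gives the lowest common ancestor of the two products.

| Kind | Range | Pairs | Node | Weight |
|---|---|---|---|---|
| Anchor | $0\le h<H$, $p\in[k]$ | $\{c[h,p],z(x_h,u_h,0)\}$ and $\{c[h,L+p],z(x_h,u_h,R)\}$ | $x_h$ | $1$ |
| Clamp | $1\le h<H$ | $\{o(x_h),z(x_h,u_h,0)\}$ and $\{o(x_h),z(x_h,u_h,R)\}$ | $x_{h-1}$ | $1$ |
| Wire | $0\le g<h<H$, $(u,r)\in A_g$ | $\{x_h^-(g,u,r),z(x_g,u,r-1)\}$ and $\{x_h^+(g,u,r),z(x_g,u,r)\}$ | $x_g$ | $1$ |
| Probe | $0\le g<h<H$, $(u,r)\in A_g$ | $\{x_h^-(g,u,r),x_h^+(g,u,r)\}$ | $x_h$ | $1/L$ |

The table contains at most $J-1$ ties. Add to the list a *background* tie of weight $\theta^H/n^2$ on every pair of products. Each tie $e$ in each list contributes its two transactions, with weight $\eta\,\mathsf{wt}(e)/|\Omega|$ apiece.

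For fixed $H,k,\epsilon$, the tree has polynomial size, and the weights have a polynomially bounded common denominator. Repeating transactions therefore produces an unweighted $(H,k)$-instance in polynomial time. Appendix C proves that it has the properties in Theorem 4.1.

### 4.3 Deriving the thresholds

At rational parameters, $\mathsf{NegLog}$ can be evaluated to any fixed accuracy in polynomial time. An estimator with error less than $\beta-2\xi$ would thus decide the problem in Theorem 4.1. Letting $\xi\to0$ shows that $\tau(H,k)\ge\beta$.

*Proof of Theorem 2.1:* Parts (a) and (b) follow from the corresponding cases of Theorem 4.1, together with Lemma 3.1 and Theorem 3.2. For (c), take $a=\lceil k/\log k\rceil$ and $b=k+2-2a$. For large $k$, we have $2\le a\le b$, $\log b=\log k-O(1/\log k)$, and $\log(b/a)\le\log\log k$. Since $\tau$ is nondecreasing in $H$, case (c) gives the result. ■

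*Proof of Theorem 2.2:* Theorem 3.3 and (3) give the achievable ratios. For the lower bounds, use Theorem 4.1(a) with $k=2$. A Yes instance admits gain at least $\log2-\xi$, and a No instance admits at most $(\log2)/H+\xi$. Taking $\xi$ small excludes every ratio below $H$.

For (b), take $\xi=1/(10H)$, which excludes the ratio $H/2$. The Yes parameters satisfy $\min_j\lambda_j\ge\theta^H\ge(20H^2)^{-c_0H}$. They belong to the benchmark whenever $c_0H\log(20H^2)\le\Lambda$. The largest such $H$ is $\Omega(\Lambda/\log\Lambda)$. ■

## 5. Conclusion and Future Research

A guarantee of stationarity for tree logit estimation can be supplemented by a guarantee on the likelihood, at the cost of a few rounds of MNL fitting. For two-level trees and for pairwise data, no polynomial-time method has a better worst-case additive guarantee unless $\mathsf P=\mathsf{NP}$.

Three questions remain open. First, for fixed $H\ge3$ and $k\ge3$, our bounds determine $\tau(H,k)$ only to within an interval of length less than $\log2$. Second, the bounds in Theorem 2.2(b) differ by a factor of order $\log\Lambda$. Third, the constant $\theta$ in our reduction is very small. It would be useful to know the exact threshold when the dissimilarity parameters are confined to a range such as $[0.1,1]$.

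## Appendix A: Proof of Lemma 3.1

Assume $\epsilon<1$. Let $\epsilon'=\epsilon/(4n)$ and $\Gamma=\lceil\log(n/\epsilon')\rceil$. Given $\boldsymbol\nu$, sort its entries, shrink every consecutive gap larger than $\Gamma$ to $\Gamma$, and shift the result into $[0,n\Gamma]$. Positive differences do not increase. Negative differences are unchanged or remain at most $-\Gamma$. Each sum inside a logarithm in $G_j$ is at least one and grows by at most $ne^{-\Gamma}\le\epsilon'$. Restricting to this box therefore increases the infimum by at most $\epsilon'$.

The function $G_j$ is convex, and its gradient has Euclidean norm at most two. On a convex domain of diameter $D$, projected gradient descent minimizes such a function to within $\epsilon'$ in $O(D^2/\epsilon'^2)$ steps (Bubeck 2015, Theorem 3.2). In polynomial time, we thus obtain a rational point of the box with value at most $G_j^*+2\epsilon'$.

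The subtrees of a cut are disjoint, so their solutions combine into one vector $\boldsymbol\nu$, with total error at most $\epsilon/2$. If $\mathcal C=\{\mathsf{root}\}$, return $(\boldsymbol\nu,\mathbf1)$. Otherwise, let $t=\epsilon/(2n(\Gamma+1))$. Set $\boldsymbol\mu=t\boldsymbol\nu$, set $\lambda_j=1$ above the cut, and set $\lambda_j=t$ at all other non-leaf nodes.

Within each subtree of the cut, choice follows the MNL model with utilities $\boldsymbol\nu$. An offered subtree $j\in\mathcal C$ is selected with probability proportional to $e^{W_j}$, where $0\le W_j\le t(n\Gamma+\log n)\le\epsilon/2$. This selection contributes at most $\log m_{\mathcal C}(S)+\epsilon/2$ to the loss. ■

## Appendix B: Proof of Lemma 4.2

A Label Cover instance is a bipartite graph $(U,V,E)$ with a map $\pi_{uv}:[R]\to[R']$ on each edge. A labeling $\sigma$ of $U\cup V$ satisfies the edge $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. We use the following consequence of the PCP and parallel repetition theorems (Arora et al. 1998, Raz 1998; see Feige 1998 for regular instances).

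*For every $\gamma\in(0,1/2]$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a $\gamma$ fraction can be satisfied. This holds for biregular graphs whose degrees and label sets have size at most $\gamma^{-O(1)}$.*

Take $\gamma=\epsilon^4$. Add unused labels to $[R']$ so that $t=\epsilon R'$ is a positive integer. For $(v,r')\in V\times[R']$, define the *atom*

$$\{(u,r):uv\in E,\ \pi_{uv}(r)=r'\}.$$

For every ordered $t$-tuple of atoms, include their union as a test. There are polynomially many tests, each of size at most $\epsilon^{-O(1)}$.

If $\sigma$ satisfies all edges, its restriction to $U$ hits exactly the atoms indexed by $(v,\sigma(v))$. It therefore hits at most a $t/R'=\epsilon$ fraction of the tests.

Suppose instead that at most a $\gamma$ fraction of the edges can be satisfied. Let $\sigma$ label a set $U'$ with $|U'|\ge\epsilon|U|$. For $v\in V$, let $f_v$ be the fraction of its neighbors in $U'$, and let $n_v$ be the number of distinct labels $\pi_{uv}(\sigma(u))$ that these neighbors induce. By biregularity, $\mathbb E_vf_v\ge\epsilon$.

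Assigning each $v$ a uniformly random induced label shows that $\mathbb E_v[f_v/n_v]\le\gamma$, with the convention $0/0=0$. By Cauchy–Schwarz,

$$\epsilon^2\le(\mathbb E_vf_v)^2\le\mathbb E_v[f_v/n_v]\ \mathbb E_v[f_vn_v]\le\epsilon^4\,\mathbb E_vn_v.$$

The fraction of atoms hit is $\mathbb E_vn_v/R'\ge1/(\epsilon^2R')$. A random test is consequently missed with probability at most $e^{-t/(\epsilon^2R')}=e^{-1/\epsilon}\le\epsilon$. ■

## Appendix C: Proof of Theorem 4.1

Probabilities and expectations refer to the random pair $(c,\boldsymbol d)$ of Section 4.2. Constants hidden in $O(\cdot)$ are absolute.

### C.1 Bounds on the objective

For a tie $e=\{\ell,\ell'\}$ with lowest common ancestor $j$, put $\Delta_e=|\mu_\ell-\mu_{\ell'}|/\lambda_j$. By (2), its two losses sum to a number in $[\Delta_e,\Delta_e+2]$. Define

$$\mathsf{Main}=\mathbb E\,\mathsf{loss}(S(c,\boldsymbol d),c),\qquad\Phi(c)=\sum_{e\text{ in the list of }c}\mathsf{wt}(e)\Delta_e.$$

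Each list has total weight at most $J$, so the total weight of all transactions lies in $[1,1+2\eta J]\subseteq[1,1+\epsilon]$. It follows that

$$\frac{\mathsf{Main}+\eta\,\mathbb E\Phi}{1+\epsilon}\le\mathsf{NegLog}\le\mathsf{Main}+\eta(\mathbb E\Phi+2J).\tag{4}$$

To describe the main losses, put

$$X_{h,i}=\frac{\mu_{c[h,p_h+i]}-\mu_c}{\lambda_{x_h}},\qquad B_h=\sum_{i=1}^{d_h}e^{X_{h,i}}.$$

**Lemma C.1 (Loss of a Main Transaction)** *For all feasible parameters, the loss of $(S(c,\boldsymbol d),c)$ satisfies*

$$\log\Big(1+\sum_hB_h\Big)\le\mathsf{loss}\le\sum_hB_h,\tag{5}$$

$$\mathsf{loss}\ge\log(1+B_0)+(1-\lambda_{x_1})\log\Big(1+\sum_{h\ge1}B_h\Big).\tag{6}$$

*Proof:* Write $l_h=\mathsf{loss}_{x_h}$, so that $l_H=0$. Let $D_h=(W_{x_{h+1}}-\mu_c)/\lambda_{x_h}$. Each product $c[h,p_h+i]$ is the only offered product in its child subtree of $x_h$. Hence

$$l_h=l_{h+1}+\log(1+B_he^{-D_h}).$$

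We have $D_{H-1}=0$, and (1) with $\lambda_{x_{h+1}}\le\lambda_{x_h}$ gives $0\le D_h\le l_{h+1}$ for the other $h$. Thus $l_h\le l_{h+1}+B_h$ and $e^{l_h}\ge e^{l_{h+1}}+B_h$. Iterating proves (5), and also $l_1\ge\log(1+\sum_{h\ge1}B_h)$.

Finally, $l_0\ge l_1+\log(1+B_0)-D_0$, while $D_0\le\lambda_{x_1}l_1$ by (1). This proves (6). ■

### C.2 Yes instances

**Lemma C.2 (An Almost Perfect Fit)** *If the test system is a Yes instance, some parameters satisfying the bounds in Theorem 4.1 have $\mathsf{NegLog}\le(Hk+1)\epsilon$.*

*Proof:* Let $\sigma$ hit at most an $\epsilon$ fraction of the tests. Call a core node *live* if $\sigma$ hits none of the tests in its letters, and *dead* otherwise. The root is live, and core descendants of dead nodes are dead. For a non-leaf node $x$ at depth $h$, set $\lambda_x=\theta^h$ if $x$ is live and $\lambda_x=\lambda_{\mathsf{pa}(x)}$ if it is dead.

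Define positions by $\mathsf{pos}(\mathsf{root})=0$ and

$$\mathsf{pos}\big(x\cdot(u,A,p)\big)=\begin{cases}\mathsf{pos}(x)-pM\lambda_x,&x\text{ live},\\ \mathsf{pos}(x),&x\text{ dead}.\end{cases}$$

The utility of a core product is its position, and the utility of $o(y)$ is $\mathsf{pos}(y)$. For the rulers, set

$$\mu_{z(x,u,r)}=\begin{cases}\mathsf{pos}(x)-LM\lambda_x,&x\text{ live and }r\ge\sigma(u),\\ \mathsf{pos}(x),&\text{otherwise}.\end{cases}$$

Each product $y^\pm(g,u,r)$ receives the utility of the ruler product that the wire row of the table pairs with it.

A step down from a live node $x$ lowers the position by at most $\lambda_x/(2\theta)$. Summing a geometric series shows that all utilities lie in $[-1/\theta,0]$. It also shows that, for a core child $y$ of a live node $x$,

$$\text{every core product in }\mathsf T_y\text{ has utility in }[\mathsf{pos}(y)-\lambda_x,\ \mathsf{pos}(y)].\tag{7}$$

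We now bound the ties.

- An anchor at a live node has $\Delta_e\le kM+1$, by (7). An anchor at a dead node has $\Delta_e=0$.
- A clamp has $\Delta_e\le LM\theta\le1$ if $x_h$ is live, and $\Delta_e=0$ otherwise.
- A wire has $\Delta_e=0$.
- A probe has $\Delta_e\ne0$ only if $x_g$ is live and $r=\sigma(u)$. In that case $\sigma$ hits $A_g$, so $x_{g+1}$ is dead and $\lambda_{x_h}=\lambda_{x_g}$. Hence $\mathsf{wt}(e)\Delta_e=M$.
- The background ties have $\Delta_e\le\theta^{-H}$ and together contribute at most one to $\Phi$.

Thus $\Phi\le J(kM+1)$, and $\eta(\mathbb E\Phi+2J)\le\epsilon$.

For the main transactions, (7) gives $X_{h,i}\le1-M$ when $x_h$ is live, so $e^{X_{h,i}}\le\epsilon$. When $x_h$ is dead, $X_{h,i}=0$. By (5), the loss is always at most $k$, and it is at most $k\epsilon$ if $x_{H-1}$ is live. That node is dead with probability at most $(H-1)\epsilon$. Therefore $\mathsf{Main}\le Hk\epsilon$, and (4) completes the proof. ■

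### C.3 No instances

Suppose the test system is a No instance. Since $\beta\le\log k$, we need only consider parameters with $\mathsf{NegLog}\le\log k$. Fix any such parameters. By (4) and Markov's inequality,

$$\mathbb E\Phi\le 2k/\eta=\epsilon K,\qquad\mathbb P\{\Phi>K\}\le\epsilon.\tag{8}$$

Call the ruler $(x,u)$ *stretched* if

$$|\mu_{z(x,u,0)}-\mu_{z(x,u,R)}|>\epsilon L\lambda_x.$$

Call $x$ *active* if at least $\epsilon|U|$ of its rulers are stretched. Let $s_h\in\{0,1\}$ indicate that $(x_h,u_h)$ is stretched. Define

$$Y_h=(1-s_h)\Big(\log(1+d_h)+\frac1{1+d_h}\sum_{i=1}^{d_h}X_{h,i}\Big).$$

The arithmetic-geometric mean inequality and (5) give

$$Y_h\le\log(1+B_h)\le\mathsf{loss}.\tag{9}$$

The first lemma shows that a level with an unstretched ruler does essentially no better than chance.

**Lemma C.3 (No Gain without Stretching)** *Let $f:\Omega\to[0,1]$ be a function that does not depend on $p_h$. For every fixed $\boldsymbol d$,*

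$$\mathbb E[fY_h]\ge\mathbb E[f(1-s_h)]\log(1+d_h)-k\epsilon.$$

*Proof:* Condition on all of $c$ except $p_h$. This fixes $f$, $s_h$, and the anchors at level $h$. Let $\Phi_h\le\Phi$ be the contribution of these anchors. If $s_h=0$ and $i\le k-1$, the average of $X_{h,i}$ over $p_h$ telescopes to

$$\frac1{L\lambda_{x_h}}\sum_{p=1}^i\big(\mu_{c[h,L+p]}-\mu_{c[h,p]}\big)\ge-\frac{i\epsilon L+\Phi_h}L.$$

The inequality compares each product with the end of the ruler to which it is anchored. By (8) and $L\ge K$,

$$\mathbb E[f(1-s_h)X_{h,i}]\ge-(k-1)\epsilon-\epsilon K/L\ge-k\epsilon.$$

Sum over $i\in[d_h]$ and divide by $1+d_h$. ■

The second lemma shows that stretching at one level prevents stretching further down.

**Lemma C.4 (Levels Exclude One Another)** *Let $0\le g<h<H$.*

*(i) If $\Phi\le K$ and $s_h=1$, then $\lambda_{x_h}\le\frac K{\epsilon L}\lambda_{x_{h-1}}\le\epsilon\lambda_{x_{h-1}}$.*

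*(ii) $\mathbb P\{x_g\text{ is active and }s_h=1\}\le2\epsilon$.*

*(iii) $\mathbb P\{s_g=s_h=1\}\le3\epsilon$.*

*Proof:* For (i), the two clamps at level $h$ give

$$\epsilon L\lambda_{x_h}<|\mu_{z(x_h,u_h,0)}-\mu_{z(x_h,u_h,R)}|\le K\lambda_{x_{h-1}},$$

and $K/(\epsilon L)\le\epsilon$ by the choice of $L$.

For (ii), condition on an active node $x_g=x$. For each stretched ruler $(x,u)$, choose a label $r=\sigma(u)\in[R]$ with

$$|\mu_{z(x,u,r)}-\mu_{z(x,u,r-1)}|>\frac{\epsilon L}R\lambda_x=\frac{2K^2}\epsilon\lambda_x.\tag{10}$$

This labels at least $\epsilon|U|$ elements. The test $A_g$ is uniform and independent of $x_g$, so $\sigma$ hits it with probability at least $1-\epsilon$.

Suppose that $\sigma$ hits $A_g$ at $(u,r)$, that $\Phi\le K$, and that $s_h=1$. The two wires and the probe indexed by $(g,h,u,r)$ form a path between the two products in (10). By (i) and $\lambda_{x_{h-1}}\le\lambda_x$, the difference in their utilities is at most

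$$K\lambda_x+KL\lambda_{x_h}\le\Big(K+\frac{K^2}\epsilon\Big)\lambda_x\le\frac{2K^2}\epsilon\lambda_x.$$

This contradicts (10). The event in (ii) therefore requires that $A_g$ is missed or that $\Phi>K$. By (8), it has probability at most $2\epsilon$.

For (iii), $u_g$ is uniform given $x_g$, so $\mathbb P\{x_g\text{ is not active and }s_g=1\}\le\epsilon$. Add the bound in (ii). ■

*Proof of Theorem 4.1:* We show that $\mathsf{Main}\ge\beta-O(Hk\epsilon)$ in each case.

*Case (a).* For binary variables, $\sum_hs_h\le1+\sum_{g<h}s_gs_h$. Lemma C.4(iii) gives $\sum_h\mathbb Es_h\le1+\frac32H^2\epsilon$. Apply (9) and Lemma C.3, with $f=1$, at the level where $d_h=k-1$. This yields

$$\mathsf{Main}\ge\frac1H\sum_h(1-\mathbb Es_h)\log k-k\epsilon\ge\Big(1-\frac1H\Big)\log k-O(Hk\epsilon).$$

*Case (b).* If the root is active, then $\mathbb Es_1\le2\epsilon$ by Lemma C.4(ii). Otherwise, $\mathbb Es_0\le\epsilon$. Choose $h$ with $\mathbb Es_h\le2\epsilon$. At either level, $1+d_h$ equals $a$ or $b$ with equal probability. By (9) and Lemma C.3,

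$$\mathsf{Main}\ge(1-2\epsilon)\tfrac12\log(ab)-k\epsilon.$$

Since $ab=\lfloor(k+1)^2/4\rfloor$, this is the required bound.

*Case (c).* If the root is active, then $\mathbb Es_1\le2\epsilon$, and the same argument gives $\mathsf{Main}\ge\log b-O(k\epsilon)$. This suffices because $\beta\le\log b$.

Suppose the root is not active, so that $\mathbb Es_0\le\epsilon$. Let $\alpha=1-\log a/\log b\in[0,1)$. Let $f$ indicate that $s_1=1$ and $\lambda_{x_1}\le\epsilon$. It does not depend on $p_2$. We claim that

$$\mathsf{loss}\ge\alpha Y_0+(1-\alpha)Y_1+(1-\epsilon)fY_2.\tag{11}$$

When $f=0$, this is a convex combination of two instances of (9). When $f=1$, we have $Y_1=0$, and (6) and (9) give

$$\mathsf{loss}\ge\alpha\log(1+B_0)+(1-\epsilon)\log(1+B_2)\ge\alpha Y_0+(1-\epsilon)Y_2.$$

This proves (11). Put $\bar s=\mathbb Es_1$. By (8) and parts (i) and (iii) of Lemma C.4, $\mathbb E[f(1-s_2)]\ge\bar s-4\epsilon$. Take expectations in (11) and apply Lemma C.3 to each term:

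$$\mathsf{Main}\ge\alpha\log a+(1-\alpha)(1-\bar s)\log b+\bar s\log a-O(k\epsilon).$$

Because $(1-\alpha)\log b=\log a$, the terms in $\bar s$ cancel. What remains is $(1+\alpha)\log a-O(k\epsilon)=\beta-O(k\epsilon)$.

In all three cases, (4) now gives $\mathsf{OPT}\ge\beta-O(Hk\epsilon)$ for No instances. Lemma C.2 gives $\mathsf{NegLog}=O(Hk\epsilon)$ for Yes instances. Choose $1/\epsilon=\lceil c_1Hk/\xi\rceil$, with $c_1$ a sufficiently large absolute constant, so that both errors are at most $\xi$. The polynomial bound on $1/\theta$ then gives $\theta\ge(\xi/(Hk))^{c_0}$. The background ties provide the last assertion of the theorem, and Lemma 4.2 provides NP-hardness. ■
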